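# Nonparametric Identification of First-Price Auctions with Privately Known Risk Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies first-price auctions in which each bidder privately knows both his value and his utility function, and bids are anonymous. Suppose that participation is exogenous, preferences are independent of values, value densities are smooth and positive on compact supports, and bid distribution functions are log-concave. Suppose also that the most risk-averse end of the population has a regular atom or positive density. I show that two numbers of bidders identify the distributions of values and of risk attitudes in two settings. In the first, utility functions are restricted only by bounded absolute risk aversion, and a covariate excluded from preferences can make the spread of values arbitrarily small. Every quantile utility function is then identified over the gains it realizes, and can be estimated consistently over a compact parameter space. These are the bidders' actual utility functions whenever bidders can be ranked by risk aversion. In the second setting there is no covariate, utility belongs to a known ordered family such as CRRA or CARA, and the distribution of the coefficient is nonparametric. If the coefficient takes at most $J$ values, $2J$ numbers of bidders suffice without independence.

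**JEL Classification:** C14, D44.

**Keywords:** First-price auction, heterogeneous risk aversion, multidimensional private information, nonparametric identification, reserve price.

## 1 Introduction

People differ in their attitudes toward risk, and a bidder seldom knows the attitudes of his rivals. Cox, Smith, and Walker (1988) built their account of laboratory bidding on this premise. The econometrics of first-price auctions instead takes utility functions to be common knowledge, and usually to be identical.

I consider an auction in which each bidder privately draws a value and an entire utility function. The econometrician sees neither, and cannot follow a bidder across auctions. A high bid may then come from a high value or from a strong fear of losing. The usual identification argument matches quantiles of bids to quantiles of values. It fails here, because bids no longer rank bidders by value and the ranking itself changes with the number of bidders.

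The paper has two goals. The first is to identify this model without a functional form for utility. I assume exogenous participation, independence between values and preferences, bounded absolute risk aversion, smooth positive value densities on compact supports, and log-concave bid distribution functions. I also impose a regularity condition on the most risk-averse end of the population, and I require a covariate that can make the spread of values small without affecting preferences. Theorem 1 shows that two numbers of bidders then identify the value distribution and, for every $\tau\in(0,1)$, the utility function at the $\tau$-quantile of risk attitudes over the gains it realizes. Counterexamples show that the second number of bidders, the small spreads, and the independence restriction are each indispensable.

The second goal is to find out what can be learned without a covariate. Suppose that utility belongs to a known ordered family, such as constant relative or constant absolute risk aversion (CRRA or CARA). Under independence and similar regularity conditions, Theorem 2 shows that two numbers of bidders identify the distributions of the value and of the risk coefficient, both nonparametrically. Theorem 3 allows arbitrary dependence between the two when the coefficient takes at most $J$ values and $2J$ numbers of bidders are observed.

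Identification comes from the top of the value distribution. Only the most risk-averse bidders ever submit the highest bids. As one moves down the bid distribution, bidders with milder risk aversion begin to appear. Competition changes how quickly they appear, but it leaves the value distribution unchanged.

The closest papers are Guerre, Perrigne, and Vuong (2009) and Zincenko (2016). The former identifies a common utility function from two numbers of bidders. The latter turns their compatibility condition into a criterion function and obtains an estimator with a convergence rate. A common utility function is also maintained by Lu and Perrigne (2008), by Gimenes and Guerre (2022), and by Grundl and Zhu (2019), who allow unobserved heterogeneity across auctions. Campo (2012) and Aryal, Charankevich, Jeong, and Kim (2022) let CRRA coefficients differ across groups, and the second paper reports estimates from about 0.2 to 0.9. In those models both the rivals and the econometrician know each bidder's group. I am not aware of an earlier nonparametric identification result for privately known risk preferences from anonymous bids.

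Several ideas are borrowed. The proof of Theorem 1 begins by applying the recursion of Guerre et al. (2009) to the highest bids. The jump of a density at its upper boundary is used by Guerre and Luo (2019) to recover unobserved competition, and its role in solving Volterra equations is classical. Che and Gale (2006) reduce auctions with multidimensional types to one-dimensional ones, and Hausman and Newey (2016) represent general heterogeneity by quantile demands. The counting argument behind Theorem 3 adapts the one for projections of discrete distributions in Rényi (1952).

The results bear on auction design, because the optimal reserve price depends on risk aversion (Hu, Matthews, and Zou, 2010). The objects identified in Theorem 1 determine the seller's revenue under any reserve price, provided that the counterfactual equilibrium is also log-concave and has at least as many bidders as the smaller observed auction.

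Section 2 presents the model and Section 3 the identification results. Section 4 treats counterfactuals and estimation, and Section 5 concludes. All proofs are in the appendices.

## 2 Auction Model and Data Generating Process

### 2.1 First-Price Auction Model

One object is sold to the highest of $I\ge2$ bidders at his bid. A bidder with value $V$ and utility function $U$ who wins with a bid $b\le V$ receives $U(V-b)$. A loser receives $U(0)=0$. Write $\lambda=U/U'$ and $\phi=\lambda^{-1}$. The function $\phi$ determines $U$ up to scale, so I use it to describe preferences.

**Definition 1.** *Fix $\bar\eta>0$ and $c_0\in(0,1]$. Let $\Phi$ be the set of Lipschitz functions $\phi:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ such that $\phi(0)=0$ and*

$$\frac{c_0}{1+\bar\eta u}\le\phi'(u)\le1\quad\text{for almost every }u. \tag{1}$$

The set $\Phi$ is compact under locally uniform convergence. The upper bound in (1) says that $U$ is concave. Since $\lambda'=1+(-U''/U')\lambda$, the lower bound with $c_0=1$ says that absolute risk aversion is at most $\bar\eta$. In that case I normalize $U'(0)=1$, so that

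$$U(y)=y\exp\left\{\int_0^y\left[\frac1{\lambda(t)}-\frac1t\right]dt\right\}, \tag{2}$$

where the integrand lies in $[-\bar\eta/2,0]$. Taking $c_0<1$ admits the CRRA utilities $U(y)=y^\theta$ with $\theta\in[c_0,1]$, for which $\phi(u)=\theta u$.

The types $(V,\phi)$ are private and are drawn independently across bidders from a commonly known distribution. Values are bounded, with lowest and highest support points $\underline v$ and $\bar v$. Define

$$H(b,u)=P\{V\le b+\phi(u)\},$$

which is assumed to be continuous.

Symmetric behavior is described by a function $b:[\alpha_0,1]\to\mathbb R$, where $\alpha$ is the probability that a bidder stays out or bids at most $b(\alpha)$. Without a reserve price, $\alpha_0=0$ and $b(\cdot)$ is the quantile function of bids. With a reserve price $r\in(\underline v,\bar v)$, I set $\alpha_0=P\{V\le r\}$ and require $b(\alpha_0)=r$. Let

$$R(\alpha)=\frac{\alpha b'(\alpha)}{I-1}.$$

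**Definition 2.** *The function $b(\cdot)$ is regular if it is continuous on $[\alpha_0,1]$, it is continuously differentiable on $(\alpha_0,1]$, and $R(\cdot)$ is positive and nondecreasing on $(\alpha_0,1]$. A regular equilibrium is a symmetric Bayesian Nash equilibrium with a regular $b(\cdot)$.*

Monotonicity of $R(\cdot)$ is the same as log-concavity of the c.d.f. of bids. Regularity is therefore a property of observables.

**Lemma 1.** *A regular function $b(\cdot)$ arises in a symmetric equilibrium if and only if it satisfies the compatibility condition*

$$H[b(\alpha),R(\alpha)]=\alpha\quad\text{for all }\alpha\in(\alpha_0,1]. \tag{3}$$

*In that case, if there is no reserve price, $b(0)=\underline v$ and $R(0)\equiv R(0+)=0$.*

*Proof.* See Appendix A.1. □

There is at most one regular equilibrium (Lemma A.1). The next lemma gives primitive conditions under which there is one.

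**Lemma 2.** *Let $V$ and $\phi$ be independent, and let the c.d.f. $F$ of $V$ have a positive continuous density on $[\underline v,\bar v]$. If $H(\cdot,u)$ is log-concave on $(\underline v,\infty)$ for every $u>0$, a regular equilibrium exists for every $I$, with or without a reserve price. This condition holds in either of the following cases.*

1. *The density of $V$ is nonincreasing, and the distribution of $\phi$ is arbitrary.*
2. *$F$ is log-concave, and $\phi(u)$ has a log-concave density for every $u>0$.*

*Proof.* See Appendix A.2. □

### 2.2 Data Generating Process

The econometrician observes $L$ independent and identically distributed auctions. For each one he sees the bids, the number of bidders $I$, and a covariate $X\in(0,1]$. Any other covariates are held fixed.

**Assumption 1.**

1. *Two numbers of bidders $2\le i_1<i_2$ occur with positive probability. Given either one, $X$ has a positive continuous density on $(0,1]$.*
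2. *Given $(I,X)$, types are independent across bidders, and $V$ and $\phi$ are independent. The c.d.f. $F(\cdot|X)$ of $V$ does not depend on $I$. The distribution $\mu$ of $\phi$ on $\Phi$ does not depend on $(I,X)$.*
3. *There is no reserve price, and bids come from a regular equilibrium.*

Write $b_j(\alpha|x)$ and $R_j(\alpha|x)$ for the equilibrium functions with $i_j$ bidders, and $v(\alpha|x)$ for the quantile function of $F(\cdot|x)$. A structure $(\tilde F,\tilde\mu)$ is *observationally equivalent* to $(F,\mu)$ if every $b_j(\cdot|x)$ also arises in one of its symmetric equilibria.

For $\tau\in(0,1)$, let $\phi_\tau(u)$ be the $\tau$-quantile of $\phi(u)$ under $\mu$. The bounds that (1) places on increments pass to quantiles, so $\phi_\tau\in\Phi$. I call the associated $U_\tau$ the *$\tau$-quantile utility function*. Lower values of $\tau$ correspond to more aggressive bidding. By independence,

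$$H(b,u|x)=\int_0^1F[b+\phi_\tau(u)|x]\,d\tau .$$

Regular equilibria thus depend on $\mu$ only through $\{U_\tau\}$, and they can reveal nothing else about it. The parameters of interest are $F$ and $\{U_\tau\}$.

Suppose that any two functions in the support of $\mu$ are ordered pointwise, as happens when bidders can be ranked in the sense of Pratt (1964). Then the variables $\phi(u)$ are comonotone, and $\mu$ is the distribution of $\phi_\tau$ for a uniform $\tau$. In this case $\{U_\tau\}$ is the actual population of utility functions.

## 3 Nonparametric Identification

### 3.1 Unknown Family of Utility Functions

In this subsection the covariate indexes the spread of values. It could be the size of a timber tract, for example.

**Definition 3.** *Let $\mathcal F$ be the set of conditional distributions whose quantile function $v(\alpha|x)$ is nonnegative and continuous on $[0,1]\times(0,1]$, is infinitely differentiable in $\alpha$, and satisfies*

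$$\partial_\alpha v(\alpha|x)\ge x/C_1,\qquad|\partial_\alpha^kv(\alpha|x)|\le C_kx\quad(k\ge1)$$

*for some finite constants $C_1,C_2,\dots$, which may depend on the distribution.*

The spread of values is thus of order $x$. Their location and shape may change with $x$ in an unknown way.

**Assumption 2.** *$F\in\mathcal F$ and $c_0=1$.*

The last assumption concerns the most risk-averse end of the population. Define

$$\ell(u)=\min\{\phi(u):\phi\in\operatorname{supp}\mu\},\qquad N_u(t)=\mu\{\phi:\phi(u)-\ell(u)\le t\},$$

and $\bar u=\sup_xR_1(1|x)$. Note that $\ell\in\Phi$. With $c_0=1$ and $K=\bar\eta/2$, every $\phi\in\Phi$ satisfies

$$u-Ku^2\le\phi(u)\le u. \tag{4}$$

Hence $N_u$ is concentrated on $[0,Ku^2]$, which explains the scaling below.

**Assumption 3.** *Either $\nu=0$ and $m_u=N_u$, or $\nu=1$ and $m_u$ is a right-continuous density of $N_u$. There are a constant $C$ and a bounded nondecreasing function $\chi$ with $\chi(0+)=0$ such that, for all $u\in(0,\bar u]$ and $z>0$,*

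$$C^{-1}\le u^{2\nu}m_u(0)\le C,\qquad\int_{(0,zu^2]}|dm_u|\le\chi(z)\,m_u(0).$$

The case $\nu=0$ covers identical bidders. It also covers any population with an atom at a utility function whose absolute risk aversion is at least $\eta_1$, when that of all other bidders is at most $\eta_0<\eta_1$. The utility functions of those other bidders may have any distribution.

The case $\nu=1$ covers unknown families $\phi(u,\theta)$ for which $u^{-2}\partial_\theta\phi$ is bounded above and away from zero and $u^{-2}\partial^2_\theta\phi$ is bounded. It suffices that $\theta$ be bounded and have a density of bounded variation that is positive at its lower endpoint.

Let

$$\bar y_\tau=\sup\big\{\phi_\tau[R_1(\alpha|x)]:\ b_1(\alpha|x)+\phi_\tau[R_1(\alpha|x)]<\bar v(x)\big\},$$

where the supremum is over $(\alpha,x)$. This is the largest gain $V-b$ that a bidder with utility $U_\tau$ can realize in the auctions with $i_1$ bidders.

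**Theorem 1.** *Suppose that Assumptions 1–3 hold. Let $\tilde F\in\mathcal F$, and let $\tilde\mu$ be any probability distribution on $\Phi$. If $(\tilde F,\tilde\mu)$ is observationally equivalent to $(F,\mu)$, then*

1. *$\tilde F(\cdot|x)=F(\cdot|x)$ for every $x\in(0,1]$;*
2. *$\tilde U_\tau=U_\tau$ on $[0,\bar y_\tau]$ for every $\tau\in(0,1)$.*

*Proof.* See Appendix A.4. □

The interval $[0,\bar y_\tau]$ is the counterpart of the identification region of Guerre et al. (2009). Assumption 3 is imposed only on the true structure. In particular, a population of identical bidders is distinguished from every population in the model whose utility functions differ over the relevant gains. Theorem 1 does not contain the result of Guerre et al. (2009), which assumes identical bidders but needs no covariate, no log-concavity, and only finitely many derivatives.

The proof first recovers $\ell$ from the highest bids. Measured from the top, each bid distribution is then a convolution of the value distribution with $N_u$, where $u$ changes with the bid. Knowledge of $N_u$ at small $u$ yields the top of the value distribution from the auctions with $i_2$ bidders. The auctions with $i_1$ bidders then yield $N_u$ at larger $u$.

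This recursion has no first step, and each step may amplify errors. The difficulty is resolved by (4). At small stakes, preferences matter on the scale $x^2$, while the value density varies on the scale $x$. This separation forces two equivalent structures to agree to every order at $u=0$, which outweighs the amplification.

**Proposition 1.** *Identification can fail after any one of the following changes to the setting of Theorem 1.*

1. *Only one number of bidders is observed.*
2. *The covariate is observed only on $[x_0,1]$, for some $x_0>0$.*
3. *Preferences may depend on the bidder's value and on the covariate. In this case the distribution of types is not identified for any nondegenerate $\mu$, whatever numbers of bidders are observed.*

*Proof.* See Appendix A.5. □

### 3.2 Known Family of Utility Functions

Now suppose that there is no covariate, and read Assumption 1 with $X$ deleted. Each bidder has $\phi=\phi(\cdot,\theta)$ for a private coefficient $\theta$ in a compact interval $\Theta$.

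**Assumption 4.** *The family $\{\phi(\cdot,\theta):\theta\in\Theta\}\subset\Phi$ is known. On $(0,\infty)\times\Theta$, the function $\phi$ is twice continuously differentiable and $\partial^2\phi/\partial u\,\partial\theta>0$.*

The CRRA family satisfies this assumption, since $\partial_u\phi=\theta$. So does the CARA family with absolute risk aversion $-\theta\in[0,\bar\eta]$, since $\partial_u\phi=1/(1-\theta u)$. Let $M$ be the c.d.f. of $\theta$, and let $\underline\theta$ be the lowest point of its support, which is unknown.

**Theorem 2.** *Suppose that Assumptions 1 and 4 hold without a covariate. Suppose also that $M$ has either an atom at $\underline\theta$ or, near $\underline\theta$, a density of bounded variation with a positive right limit at $\underline\theta$. Let each of $F$ and $\tilde F$ be supported on a compact interval on which it has a positive, continuously differentiable density, and let $\tilde M$ be any distribution on $\Theta$. If $(\tilde F,\tilde M)$ is observationally equivalent to $(F,M)$, then $\tilde F=F$ and $\tilde M=M$.*

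*Proof.* See Appendix A.6. □

The data here are the same as in Guerre et al. (2009). Every finite mixture of coefficients is covered, and the number of components need not be known.

Independence is doubtful when, for example, large firms have both higher values and lower risk aversion. With finitely many coefficients, more variation in competition can replace it.

**Theorem 3.** *Suppose that Assumption 4 holds. Consider the distributions of $(V,\theta)$ under which $\theta$ takes at most $J$ values and, given each of them, $V$ has a continuous c.d.f. with bounded support. If two such distributions have the same regular equilibria without a reserve price for $2J$ different numbers of bidders, they are equal.*

*Proof.* See Appendix A.7. □

## 4 Counterfactuals and Estimation

### 4.1 Reserve Prices

Theorems 2 and 3 identify the whole distribution of types. Theorem 1 identifies each $U_\tau$ only on an interval, but this is enough for the seller's problem.

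**Proposition 2.** *In the setting of Theorem 1, fix $x$, a number of bidders $I\ge i_1$, and a reserve price, which may be absent. If $(F,\mu)$ has a regular equilibrium $b(\cdot)$ in this auction, then $b(\cdot)$ is also the unique regular equilibrium of every observationally equivalent structure. In particular, the expected revenue $\int_{\alpha_0}^1b(\alpha)\,d\alpha^I$ is identified.*

*Proof.* See Appendix A.8. □

Under the condition of Lemma 2, the proposition applies to all reserve prices. The set of reserve prices that maximize regular-equilibrium revenue is then identified, whether or not bidders can be ranked by risk aversion.

### 4.2 The Estimator: Definition and Consistency

Following Zincenko (2016), I base a criterion function on the compatibility condition:

$$Q(\tilde F,\tilde\mu)=\sum_{j=1}^2\int_0^1\!\!\int_0^1\Big|\tilde H[b_j(\alpha|x),R_j(\alpha|x)|x]-\alpha\Big|\,d\alpha\,dx .$$

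Evaluating it does not require solving for an equilibrium.

Let $\hat b_j(\alpha|x)$ be the sample $\alpha$-quantile of the bids from auctions with $I=i_j$ and $|X-x|\le L^{-1/3}$, or zero if there are no such auctions. Let

$$\hat R_j(\alpha|x)=\frac{\alpha L^{1/6}}{i_j-1}\Big[\hat b_j\big(\min\{\alpha+L^{-1/6},1\}\big|x\big)-\hat b_j(\alpha|x)\Big].$$

Define $\hat Q$ by substituting these functions in $Q$.

Fix constants $C_0,C_1,\dots$. Let $\mathcal F_0$ consist of the distributions that satisfy Definition 3 with these constants, together with $v\le C_0$ and $|v(\alpha|x)-v(\alpha|x')|\le C_0|x-x'|$. Let $(\hat F,\hat\mu)$ be a measurable choice that minimizes $\hat Q$, up to $o_P(1)$, over $\mathcal F_0$ and all distributions on $\Phi$. Denote its quantile functions by $\hat v$ and $\hat U_\tau$.

**Proposition 3.** *Suppose that Assumptions 1–3 hold and $F\in\mathcal F_0$. As $L\to\infty$,*

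$$\sup_{\alpha,x}|\hat v(\alpha|x)-v(\alpha|x)|+\int_0^1\sup_{0\le y\le\bar y_\tau}|\hat U_\tau(y)-U_\tau(y)|\,d\tau=o_P(1).$$

*Proof.* See Appendix A.9. □

## 5 Concluding Remarks

Variation in the number of bidders has been used to recover a single utility function. Under the conditions of this paper it recovers a distribution of them, although bids are anonymous and private information is multidimensional. The assumption that bidders share one attitude toward risk thereby becomes a hypothesis that the data can refute.

Three questions remain open. First, I have proved consistency but no rate of convergence. The argument relies on the highest bids and, in Theorem 1, on small auctions, so precise estimation may need large samples. Second, I do not know whether Assumption 3 can be removed. Third, when the bid c.d.f. is not log-concave, the first-order condition need not determine every type's bid, and the compatibility condition may have to be replaced.

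## A Appendix: Proofs

Auxiliary lemmas are proved in Appendix B. Tildes mark the objects of the alternative structure, and $\|\cdot\|$ is the sup-norm. The letter $C$ denotes finite positive constants that may change from line to line.

### A.1 Proof of Lemma 1

Let the rivals follow $b(\cdot)$. A bidder with value $v\le b(\alpha_0)$ stays out or bids at most $b(\alpha_0)$. For any other bidder, bids outside the range of $b(\cdot)$ are strictly suboptimal, so he chooses $\alpha$ to maximize $\alpha^{I-1}U[v-b(\alpha)]$. Where this payoff is positive, its logarithmic derivative is

$$\frac{I-1}{\alpha}\left\{1-\frac{R(\alpha)}{\lambda[v-b(\alpha)]}\right\}.$$

This has the sign of $v-b(\alpha)-\phi[R(\alpha)]$, which is strictly decreasing in $\alpha$. The best response is therefore unique. For $\alpha\in(\alpha_0,1)$, it is at most $b(\alpha)$ if and only if $v\le b(\alpha)+\phi[R(\alpha)]$. So best responses reproduce $b(\cdot)$ if and only if (3) holds on $(\alpha_0,1)$. Continuity adds $\alpha=1$.

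Without a reserve price, $R$ is monotone and $\int_0^1R(\alpha)\alpha^{-1}d\alpha<\infty$, so $R(0+)=0$. Condition (3) gives $P\{V\le b(\alpha)\}\le\alpha\le P\{V\le b(\alpha)+R(\alpha)\}$. Letting $\alpha\downarrow0$ yields $b(0)=\underline v$.

### A.2 Proof of Lemma 2

For $b\ge\underline v$, the function $H(b,\cdot)$ is continuous and increases strictly until it reaches one. Define

$$\mathcal R(\alpha,b)=\min\{u\ge0:H(b,u)\ge\alpha\}.$$

This function is continuous in $\alpha$, nonincreasing in $b$, and positive exactly when $b<v(\alpha)$. By (1), it is bounded and uniformly Lipschitz in $b$.

For $\alpha_0>0$, the equation $\alpha b'=(I-1)\mathcal R(\alpha,b)$ with $b(\alpha_0)=v(\alpha_0)$ therefore has a solution on $[\alpha_0,1]$. Wherever $b\ge v$ we have $b'=0<v'$, so $b<v$ on $(\alpha_0,1]$. The distance between two solutions is nonincreasing in $\alpha$. Hence, as $\alpha_0\downarrow0$, the solutions converge locally uniformly to a solution on $(0,1]$ with $\underline v\le b\le v$, and again $b<v$.

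In all cases $R(\alpha)=\mathcal R[\alpha,b(\alpha)]$ is positive, $R(\alpha_0+)=0$, and (3) holds. It remains to show that $R$ is nondecreasing.

Suppose that $R(\alpha_1)>u>R(\alpha_2)$ with $\alpha_1<\alpha_2<1$. Let $G$ be the inverse of $b(\cdot)$, and put $h=\log H(\cdot,u)$ and $z=h-\log G$. Then $z$ is locally Lipschitz, it has the sign of $u-R$, and $z'=h'-1/[(I-1)R]$ almost everywhere. It is positive near $b(\alpha_0)$, negative at $b(\alpha_1)$, and positive at $b(\alpha_2)$.

So there is a point to the left of $b(\alpha_1)$ where $z<0$ and $z'<0$, and there $h'<1/[(I-1)u]$. There is also a point to the right where $z>0$ and $z'>0$, and there $h'>1/[(I-1)u]$. This contradicts the concavity of $h$. Lemma 1 now gives the equilibrium.

In case 1, $F$ is concave on $[\underline v,\infty)$, and hence so is $H(\cdot,u)$. Case 2 follows because marginals of log-concave functions are log-concave (Prékopa, 1973).

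### A.3 Preliminaries for the Identification Theorems

**Lemma A.1.** *Let $b$ and $b^\circ$ be regular equilibria with $I$ and $I^\circ$ bidders, for populations described by $H$ and $H^\circ$.*

1. *If $H=H^\circ$, $I=I^\circ$, and the reserve prices agree, then $b=b^\circ$.*
2. *Suppose that $H=H^\circ$, $I^\circ\ge I$, and $b$ has no reserve price. Then $b^\circ\ge b$ and $R^\circ\le R$ on $(\alpha_0^\circ,1]$. Moreover, if $\phi\in\Phi$, $\alpha^\circ>\alpha_0^\circ$, and*
$$b(\alpha)+\phi[R(\alpha)]=b^\circ(\alpha^\circ)+\phi[R^\circ(\alpha^\circ)],$$
*then $R^\circ(\alpha^\circ)\le R(\alpha)$. All three inequalities are strict when $I^\circ>I$.*
3. *Suppose that $I=I^\circ$, there are no reserve prices, and $H(\cdot-\delta,u)\le H^\circ(\cdot,u)\le H(\cdot+\delta,u)$ for all $u$. Then $|b-b^\circ|\le\delta$ and $|R-R^\circ|\le2\delta(1+\bar\eta\max\{R,R^\circ\})/c_0$.*

*Proof.* See Appendix B.1. □

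Consider the setting of Theorem 1 or 2, and suppress $x$. Put $\sigma=\bar v-\underline v$. Since $H(b,u)<1$ exactly when $b+\ell(u)<\bar v$, condition (3) gives

$$\bar v=b_j(1)+\ell[R_j(1)],\qquad j=1,2. \tag{A.1}$$

The map $\alpha\mapsto\bar v-b_j(\alpha)-\ell[R_j(\alpha)]$ thus decreases strictly and continuously from $\sigma$ to $0$. Let $\rho_j(s)$ be the value of $R_j$ at the $\alpha$ that is mapped to $s$, and set $\rho_j(s)=0$ for $s>\sigma$. The function $\rho_j$ is continuous and nonincreasing. Lemma A.1.2 with $\phi=\ell$ gives

$$0<\rho_2(s)<\rho_1(s)\quad\text{for }s\in[0,\sigma). \tag{A.2}$$

Let $A$ be the c.d.f. of $\bar v-V$. Whenever $s=\bar v-b-\ell(u)$ lies in $[0,\sigma)$, independence gives

$$1-H(b,u)=\int_{[0,s]}A(s-t)\,dN_u(t)=\int_0^sN_u(t)A'(s-t)\,dt. \tag{A.3}$$

Suppose that an observationally equivalent structure has $\tilde\ell=\ell$ on $[0,R_1(1)]$. By Lemma 1 and (A.1), it has the same support of values and the same functions $\rho_j$. Take any $c>0$ and put $a=A-c\tilde A$. Subtracting the two versions of (A.3) along the equilibrium gives, for $s\in[0,\sigma)$ and $u=\rho_j(s)$,

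$$\int_{[0,s]}a(s-t)\,dN_u(t)+\int_0^s[cN_u(t)-\tilde N_u(t)]\,\tilde A'(s-t)\,dt=0. \tag{A.4}$$

Define $\mathcal A=a$ if $\nu=0$, and $\mathcal A(s)=\int_0^sa(t)\,dt$ if $\nu=1$. When $m_u$ has bounded variation, Fubini's theorem yields

$$\int_{[0,s]}a(s-t)\,dN_u(t)=m_u(0)\mathcal A(s)+\int_{(0,s]}\mathcal A(s-t)\,dm_u(t). \tag{A.5}$$

### A.4 Proof of Theorem 1

Constants may depend on the two structures, but not on $(s,u,x)$. Two auxiliary lemmas are needed.

**Lemma A.2.** *Under Assumptions 1–2, the functions $b_j(\alpha|x)$, $R_j(\alpha|x)$, and $\rho_j(s,x)$ are jointly continuous, and $R_j(1|x)\le Cx$. There is also $\kappa<1$ with the following property. For every sufficiently small $u>0$ and every $s\in[0,Ku^2]$, some $x$ satisfies*

$$\rho_1(s,x)=u,\qquad u/C\le x\le Cu,\qquad u/C\le\rho_2(s',x)\le\kappa u\ \text{ for all }s'\in[0,s].$$

*Proof.* See Appendix B.2. □

**Lemma A.3.** *Let $y$ be continuous on $[0,S]$ and satisfy $|y(s)|\le\varepsilon+\int_{(0,s]}|y(s-t)|\,k_s(dt)$ for all $s$. Suppose that the measures $k_s\ge0$ have total mass at most $C$ and that $k_s((0,h])\le1/2$. Then $\|y\|\le C'\varepsilon$, where $C'$ depends only on $C$ and on an upper bound for $S/h$.*

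*Proof.* See Appendix B.3. □

**Step 1: the function $\ell$.** Let $d=\ell-\tilde\ell$. Equation (A.1) for the two structures gives $d[R_1(1|x)]=d[R_2(1|x)]$. By Lemma A.2, each $u\in(0,\bar u]$ equals $R_1(1|x)$ for some $x$. By (A.2), $d$ then takes the value $d(u)$ at a smaller positive argument as well. The closed set $\{u'\in[0,u]:d(u')=d(u)\}$ therefore has minimum zero, and $d(u)=d(0)=0$.

Thus (A.4) applies at every $x$. Take $c=1$ and define, for $u\in(0,\bar u]$,

$$\Gamma_u(s)=\int_0^s[N_u(t)-\tilde N_u(t)]\,dt,\qquad e(u)=\sup_{0<u'\le u}\|\Gamma_{u'}\|.$$

By (4), $\Gamma_u$ is constant on $[Ku^2,\infty)$ and $e(u)\le Ku^2$. Integrating by parts in (A.4) gives, for $s<\sigma(x)$ and $u=\rho_j(s,x)$,

$$\int_{[0,s]}a_x(s-t)\,dN_u(t)+\tilde A_x'(0)\Gamma_u(s)+\int_0^s\Gamma_u(t)\tilde A_x''(s-t)\,dt=0. \tag{A.6}$$

Definition 3 implies that

$$x/C\le\sigma(x)\le Cx,\qquad 1/(Cx)\le\tilde A_x'\le C/x,\qquad|\tilde A_x''|\le C/x^2 .$$

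Two bounds follow from (A.6). For all $s<\sigma(x)$ and $u=\rho_j(s,x)$,

$$\left|\int_{[0,s]}a_x(s-t)\,dN_u(t)\right|\le\frac{Ce(u)}{x}. \tag{A.7}$$

For $(u,s,x)$ as in Lemma A.2,

$$|\Gamma_u(s)|\le Cu\left|\int_{[0,s]}a_x(s-t)\,dN_u(t)\right|+Cu\|\Gamma_u\|. \tag{A.8}$$

**Step 2: $e(u)=O(u^n)$ for every $n$.** This holds for $n=2$. I assume it for some $n\ge2$ and prove it for $n+1/2$.

Put $\xi_x(z)=a_x[\sigma(x)z]$ for $z\in[0,1]$. Then $\|\xi_x\|\le1$, and by Definition 3 each derivative of $\xi_x$ is bounded uniformly in $x$. Fix an integer $k\ge2(n-1)$. A standard interpolation inequality (DeVore and Lorentz, 1993, ch. 2) states that

$$\epsilon\|\xi'\|\le C(k)\big(\|\xi\|+\epsilon^k\|\xi^{(k)}\|\big)\quad\text{for }\xi\in C^k[0,1]\text{ and }0<\epsilon\le1.$$

The choice $\epsilon=\|\xi_x\|^{1/k}$ gives $\|\xi_x'\|\le C\|\xi_x\|^{1-1/k}$.

Take any $s<\sigma(x)$, and let $u=\rho_1(s,x)\le Cx$. The function $a_x$ vanishes on the negative half-line and has Lipschitz constant $\|\xi_x'\|/\sigma(x)$. Since $N_u$ is a probability distribution on $[0,Ku^2]$, the integral in (A.7) differs from $a_x(s)$ by at most $Cx\|\xi_x'\|$. Therefore

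$$\|\xi_x\|\le Cx^{n-1}+Cx\|\xi_x\|^{1-1/k}.$$

According to which term is larger, either $\|\xi_x\|\le Cx^{n-1}$ or $\|\xi_x\|\le Cx^k\le Cx^{n-1}$. Hence

$$\|\xi_x'\|\le Cx^{(n-1)(1-1/k)}\le Cx^{n-3/2}.$$

Now take $(u,s,x)$ as in Lemma A.2. On $[0,s]$ we have $|a_x|\le\|\xi_x'\|\,s/\sigma(x)\le Cu^{n-1/2}$. By (A.8),

$$|\Gamma_u(s)|\le Cu^{n+1/2}+Cu\|\Gamma_u\|.$$

The supremum of the left side over $s\le Ku^2$ is $\|\Gamma_u\|$. For small $u$ it follows that $\|\Gamma_u\|\le Cu^{n+1/2}$.

**Step 3: $e(u_1)=0$ for some $u_1>0$.** Take $(u,s,x)$ as in Lemma A.2. For $s'\le s$, let $u'=\rho_2(s',x)\in[u/C,\kappa u]$. Equations (A.5) and (A.7), together with Assumption 3, give

$$|\mathcal A_x(s')|\le Cu^{2\nu-1}e(\kappa u)+\int_{(0,s']}|\mathcal A_x(s'-t)|\,\frac{|dm_{u'}(t)|}{m_{u'}(0)}.$$

Choose $z_0>0$ with $\chi(z_0)\le1/2$. Lemma A.3 applies with $h=z_0(u/C)^2$ and $S=s\le Ku^2$, and the ratio $S/h$ is bounded uniformly. So $|\mathcal A_x|\le Cu^{2\nu-1}e(\kappa u)$ on $[0,s]$.

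By (A.5) and Assumption 3, the integral in (A.8) is then at most $Ce(\kappa u)/u$ in absolute value. Thus $\|\Gamma_u\|\le Ce(\kappa u)+Cu\|\Gamma_u\|$. Consequently there are $u_1\in(0,\bar u)$ and $C_*$ such that

$$e(u)\le C_*e(\kappa u)\quad\text{for all }u\le u_1.$$

Choose $n$ with $C_*\kappa^n<1$. By Step 2, $e(u_1)\le C_*^ke(\kappa^ku_1)\le C(C_*\kappa^n)^k$ for every $k$. Hence $e(u_1)=0$.

**Step 4: continuation.** Define

$$\Omega=\{(s,u):0<u\le\rho_1(s,x)\text{ for some }x\},\qquad\mathcal C=\{(s,x):\rho_1(s,x)\ge u_1\},$$

with $s\ge0$. A point of either set remains in it when $s$ is lowered. By Lemma A.2, $\mathcal C$ is compact, and every $(s,u)\in\Omega$ has $u=\rho_1(s,x)$ for some $x$. By (A.2), there is $\delta>0$ such that $x$, $\rho_2$, and $\rho_1-\rho_2$ are all at least $\delta$ on $\mathcal C$.

Suppose that, for $s\le s^*$, we have $\Gamma_u(s)=0$ on $\Omega$ and $\mathcal A_x(s)=0$ on $\mathcal C$. This is true for $s^*=0$. Let $S_\Gamma$ and $S_{\mathcal A}$ be the suprema of $|\Gamma_u(s)|$ on $\Omega$ and of $|\mathcal A_x(s)|$ on $\mathcal C$, both restricted to $s\le s^*+h$.

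Insert (A.5) in (A.6). For $s\le s^*+h$, only $t\le h$ contributes to the integral involving $\mathcal A_x$, and only $t\ge s^*$ contributes to the integral involving $\Gamma_u$. So for such $(s,x)\in\mathcal C$, $j=1,2$, and $u=\rho_j(s,x)$,

$$\big|m_u(0)\mathcal A_x(s)+\tilde A_x'(0)\Gamma_u(s)\big|\le\omega(h)(S_{\mathcal A}+S_\Gamma), \tag{A.9}$$

where $\omega(h)=C[\chi(h/\delta^2)+h]$. The two coefficients on the left are bounded above and away from zero on $\mathcal C$. Eliminating $\mathcal A_x(s)$ between $j=1$ and $j=2$ gives

$$|\Gamma_{\rho_1(s,x)}(s)|\le C|\Gamma_{\rho_2(s,x)}(s)|+C\omega(h)(S_{\mathcal A}+S_\Gamma).$$

Start from any $(s,u)\in\Omega$ with $s\le s^*+h$ and $u>u_1$. Each use of this inequality stays in $\Omega$ and lowers $u$ by at least $\delta$. After at most $\lceil\bar u/\delta\rceil$ uses we reach $u\le u_1$, where $\Gamma_u=0$. Hence $S_\Gamma\le C\omega(h)(S_{\mathcal A}+S_\Gamma)$, and (A.9) gives the same bound for $S_{\mathcal A}$.

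For a small $h$ that does not depend on $s^*$, this forces $S_{\mathcal A}=S_\Gamma=0$. Finitely many repetitions show that $\Gamma_u(s)=0$ on all of $\Omega$. By right-continuity,

$$N_u=\tilde N_u\ \text{ on }[0,s)\quad\text{whenever }(s,u)\in\Omega. \tag{A.10}$$

**Step 5: conclusion.** Fix $x$ and $S<\sigma(x)$. For $s\le S$, the argument $u=\rho_1(s,x)$ is bounded away from zero, and the terms of (A.6) that involve $\Gamma_u$ vanish. Equation (A.5) and Lemma A.3 with $\varepsilon=0$ give $\mathcal A_x=0$ on $[0,S]$. Thus $a_x=0$, which proves part 1.

For part 2, take $u>0$ with $\phi_\tau(u)<\bar y_\tau$. Some pair $(\alpha,x)$ admitted in the definition of $\bar y_\tau$ has $R_1(\alpha|x)>u$. Lower $\alpha$ until $R_1(\alpha|x)=u$, which preserves $b_1(\alpha|x)+\phi_\tau(u)<\bar v(x)$. Then $s=\bar v(x)-b_1(\alpha|x)-\ell(u)$ satisfies $(s,u)\in\Omega$ and $s>\phi_\tau(u)-\ell(u)$.

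By (A.10), $N_u$ and $\tilde N_u$ have the same $\tau$-quantile, so $\tilde\phi_\tau(u)=\phi_\tau(u)$. Formula (2) completes the proof.

### A.5 Proof of Proposition 1

In parts 1 and 2, let $V$ be uniform on $[0,x]$. Regular equilibria exist by Lemma 2.

1. Let all bidders have CARA utility with coefficient $\eta\in(0,\bar\eta]$, so that $\phi(u)=\eta^{-1}\log(1+\eta u)$. Condition (3) is then linear in $e^{\eta b}$, and its solution is
$$b(\alpha|x)=\Psi(\alpha x),\qquad\Psi(z)=\eta^{-1}\log\int_0^1e^{\eta zt}\,dt^{I-1}.$$
Put $\tilde v=b+R$. This is a smooth function of $\alpha x\in[0,1]$ with a positive derivative, so it defines a member of $\mathcal F$. Risk-neutral bidders with these values satisfy (3) with the same bids.

2. Let $\phi^+$ and $\phi^-$ be equally likely CARA types with coefficients $\bar\eta/3$ and $2\bar\eta/3$. By continuity, there is $u_1\in(0,x_0/2)$ such that $R_j(1/2|x)>u_1$ for $j=1,2$ and all $x\ge x_0$. Replace $\phi^\pm$ by $\phi^\pm\pm\epsilon\psi$, where $\psi\ne0$ is smooth and has compact support in $(0,u_1)$. For small $\epsilon$, the new types lie in $\Phi$ and satisfy Assumption 3.

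   Where $R_j(\alpha|x)\ge u_1$, the left side of (3) is unchanged. Elsewhere $\alpha<1/2$, so $b_j\le x/2$ and $b_j+R_j<x$. The left side of (3) then equals $\{b_j+E[\phi(R_j)]\}/x$, which is also unchanged. The two populations generate the same bids, yet their utility functions differ at gains that are realized.

3. Fix $x$, and let $q_\alpha(u)$ be the $\alpha$-quantile of $V-\phi(u)$. The bounds on increments pass to quantiles, so $v(\alpha)-q_\alpha(\cdot)\in\Phi$. Give this function to the bidder with value $v(\alpha)$. The new population has the same $H$, and hence the same regular equilibria. Its preferences are a function of the value, which is impossible under independence when $\mu$ is nondegenerate.

### A.6 Proof of Theorem 2

Assumption 4 and $\phi(0,\theta)=0$ imply $\partial_\theta\phi>0$ for $u>0$, so $\ell=\phi(\cdot,\underline\theta)$. By (A.1),

$$b_2(1)-b_1(1)=\phi[R_1(1),\underline\theta]-\phi[R_2(1),\underline\theta].$$

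Since $R_1(1)>R_2(1)$, the right side is strictly increasing in $\underline\theta$. The two structures therefore share $\underline\theta$ and $\ell$. Apply (A.4) with $c=A'(0)/\tilde A'(0)$, so that $a(s)=O(s^2)$.

Let $\psi_u(w)=\phi(u,\underline\theta+w)-\phi(u,\underline\theta)$ for $0\le w\le\bar w\equiv\max\Theta-\underline\theta$. Extend it linearly beyond $\bar w$ with slope $\partial_\theta\phi(u,\max\Theta)$. Then $\psi_u'$ is positive and strictly increasing in $u$. It is also Lipschitz in $w$, locally uniformly in $u>0$.

Define $w_j(s)$ by $\psi_{\rho_j(s)}[w_j(s)]=s$. These functions are continuous and strictly increasing on $[0,\sigma)$, and (A.2) gives $w_1<w_2$ on $(0,\sigma)$. Put

$$\Gamma(w)=\int_0^w[cM(\underline\theta+t)-\tilde M(\underline\theta+t)]\,dt.$$

If $M$ has an atom at $\underline\theta$, let $\nu=0$ and let $m_*$ be its mass. Otherwise let $\nu=1$ and let $m_*$ be the right limit of the density. Since $N_u[\psi_u(w)]=M(\underline\theta+w)$, we have $m_u(0)=m_*\psi_u'(0)^{-\nu}$. Moreover, the variation of $m_u$ on $(0,h]$ tends to zero with $h$, locally uniformly in $u>0$.

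Suppose that $a=0$ on $[0,s^*]$ for some $s^*\in[0,\sigma)$, and take $s\in[s^*,s^*+h]$ with $h$ small. Only $t\le h$ contributes to the first integral in (A.4), so (A.5) may be used on that range. In the second integral, substitute $t=\psi_u(w)$ and integrate by parts. After division by $m_u(0)$,

$$\big|\mathcal A(s)+p_j(s)\Gamma[w_j(s)]\big|\le\omega(h)\sup_{[0,s]}|\mathcal A|+C\int_0^{w_j(s)}|\Gamma(w)|\,dw. \tag{A.11}$$

Here $\omega(h)\to0$ as $h\to0$, and

$$p_j(s)=p\,\psi_u'(0)^\nu\,\psi_u'[w_j(s)],\qquad u=\rho_j(s),\qquad p=\tilde A'(0)/m_* .$$

*Near zero.* Take $s^*=0$ and let $d_j=\psi'_{R_j(1)}(0)$, so that $d_1>d_2>0$. As $s\to0$,

$$w_j(s)/s\to1/d_j,\qquad p_j(s)\,[w_j(s)/s]^{2+\nu}\to p/d_j .$$

We have $\mathcal A(s)=O(s^{2+\nu})$. Then (A.11) with $j=2$ and Gronwall's inequality give $\Gamma(w)=O(w^{2+\nu})$. The quantities

$$S_{\mathcal A}=\sup_{0<s\le h}\frac{|\mathcal A(s)|}{s^{2+\nu}},\qquad S_\Gamma=\sup_{0<w\le w_2(h)}\frac{|\Gamma(w)|}{w^{2+\nu}}$$

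are therefore finite. Dividing (A.11) by $s^{2+\nu}$, first for $j=1$ and then for $j=2$, yields

$$S_{\mathcal A}\le\frac p{d_1}S_\Gamma+o(1)(S_{\mathcal A}+S_\Gamma),\qquad\frac p{d_2}S_\Gamma\le S_{\mathcal A}+o(1)(S_{\mathcal A}+S_\Gamma)$$

as $h\to0$. Because $d_1>d_2$, both suprema vanish when $h$ is small.

*Continuation.* Let $s^*>0$ be the supremum of those $s<\sigma$ for which $\mathcal A=0$ on $[0,s]$ and $\Gamma=0$ on $[0,w_2(s)]$. Suppose that $s^*<\sigma$. For small $h$ we have $w_1(s^*+h)\le w_2(s^*)$ and $\omega(h)<1$. Then (A.11) with $j=1$ gives $\mathcal A=0$ on $[0,s^*+h]$. With $j=2$ and Gronwall's inequality, it gives $\Gamma=0$ on $[0,w_2(s^*+h)]$. This contradicts the definition of $s^*$.

Hence $A=c\tilde A$ on $[0,\sigma]$. Evaluating at $\sigma$ gives $c=1$, and so $F=\tilde F$. As $s\uparrow\sigma$ we have $\psi_{\rho_2(s)}(\bar w)\le\rho_2(s)\to0$, so eventually $w_2(s)>\bar w$. Therefore $M=\tilde M$.

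### A.7 Proof of Theorem 3

For each coefficient $\theta_k$ that has positive probability under either distribution, let

$$D_k(v)=P\{V>v,\theta=\theta_k\}-\tilde P\{V>v,\theta=\theta_k\}.$$

Suppose that the distributions differ. Keep the indices for which $D_k\not\equiv0$, and label them so that $\theta_1<\dots<\theta_n$, with $1\le n\le2J$. Let $v_k=\sup\{v:D_k(v)\ne0\}$.

Fix one of the common equilibria. By (3),

$$\sum_{k=1}^nD_k\big(b(\alpha)+\phi[R(\alpha),\theta_k]\big)=0\quad\text{for all }\alpha. \tag{A.12}$$

Each $D_k$ is continuous and is constant on $(-\infty,b(0)]$. By (3) at $\alpha=1$, it vanishes from $b(1)+\phi[R(1),\theta_k]$ onward. So there is a unique $\alpha_k\in(0,1]$ with $b(\alpha_k)+\phi[R(\alpha_k),\theta_k]=v_k$.

If the largest $\alpha_k$ were attained by a single index, (A.12) would force that $D_k$ to vanish on a left neighborhood of $v_k$, contrary to the definition of $v_k$. The curve $\alpha\mapsto(b(\alpha),R(\alpha))$ therefore passes through a point $(b,u)$ with $u>0$ at which

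$$b=\max_k\,[v_k-\phi(u,\theta_k)]$$

and the maximum is attained at least twice.

By Assumption 4, if $k$ attains this maximum at $u$, no larger index attains it at a larger $u$. The smallest maximizing index thus falls strictly from one tie to the next, and there are at most $n-1$ such points.

Curves for different numbers of bidders cannot share a point with $u>0$. By (3) they would reach it at the same $\alpha$, contrary to Lemma A.1.2. Hence at most $n-1\le2J-1$ numbers of bidders can have a common equilibrium, which is a contradiction.

### A.8 Proof of Proposition 2

Take $\alpha\in(\alpha_0,1]$, and put $u=R(\alpha)$ and $s=\bar v(x)-b(\alpha)-\ell(u)$. The argument for (A.1) shows that $s\in[0,\sigma(x))$. Lemma A.1.2 with $\phi=\ell$ gives $u\le\rho_1(s,x)$, so $(s,u)\in\Omega$.

By (A.3), (A.10), and part 1 of Theorem 1, we have $\tilde H[b(\alpha),u|x]=H[b(\alpha),u|x]=\alpha$. The claim follows from Lemmas 1 and A.1.1.

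### A.9 Proof of Proposition 3

Lemma A.1.3 gives $|b_j(\alpha|x)-b_j(\alpha|x')|\le C_0|x-x'|$. Fix $(\alpha,x)\in(0,1)^2$, and write each bid as $b_j(\zeta|X)$ with independent uniform ranks $\zeta$. Then $\hat b_j(\cdot|x)$ is within $C_0L^{-1/3}$ of $b_j(\cdot|x)$ evaluated at the sample quantiles of the ranks in the window.

The number of these ranks is of order $L^{2/3}$, so their sample quantiles have uniform error $O_P(L^{-1/3})$. Since $b_j(\cdot|x)$ is continuously differentiable near $\alpha$, both $\hat b_j(\alpha|x)$ and $\hat R_j(\alpha|x)$ are consistent.

Every $\tilde H(\cdot,\cdot|x)$ in the parameter space is Lipschitz in each argument with constant $C_1/x$. Hence

$$\sup|\hat Q-Q|\le\sum_{j=1}^2\iint\min\Big\{1,\frac{C_1}{x}\big(|\hat b_j-b_j|+|\hat R_j-R_j|\big)\Big\}\,d\alpha\,dx .$$

The expectation of the right side tends to zero by dominated convergence. As $Q(F,\mu)=0$, it follows that $Q(\hat F,\hat\mu)=o_P(1)$.

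Give $\mathcal F_0$ the topology of uniform convergence of quantile functions, and give the distributions on $\Phi$ the weak topology. The product is compact by the Arzelà–Ascoli and Prokhorov theorems. The function $Q$ is continuous on it by dominated convergence.

The loss in the proposition is also continuous. Indeed, weak convergence of the distributions implies convergence of $\phi_\tau(u)$ at all rational $u$, for all but countably many $\tau$. By (1) this convergence is locally uniform in $u$, and by (2) it carries over to $U_\tau$.

If $Q(\tilde F,\tilde\mu)=0$, continuity shows that (3) holds at every $(\alpha,x)$. The loss is then zero by Lemma 1 and Theorem 1. By compactness, $Q$ is bounded away from zero on the set where the loss is at least any given $\varepsilon>0$. This proves the proposition.

## B Appendix: Proofs of Auxiliary Lemmas

### B.1 Proof of Lemma A.1

Suppose that $H^\circ(\cdot,u)\le H(\cdot+\delta,u)$ for all $u$. I claim that, at each $\alpha>\max\{\alpha_0,\alpha_0^\circ\}$, some $\phi\in\Phi$ satisfies

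$$b(\alpha)+\phi[R(\alpha)]\le b^\circ(\alpha)+\delta+\phi[R^\circ(\alpha)]. \tag{B.1}$$

Otherwise, by compactness of $\Phi$, the reverse inequality would hold for all $\phi$ even with a slightly smaller $\alpha'$ on the left. Condition (3) would then give $\alpha'\ge H[b^\circ(\alpha)+\delta,R^\circ(\alpha)]\ge\alpha$, which is false.

When $H=H^\circ$, inequality (B.1) holds with $\delta=0$, and also with the two equilibria interchanged. Hence $d=b^\circ-b$ has the same sign as $R-R^\circ$. Note also that

$$\alpha d'=(I^\circ-1)R^\circ-(I-1)R .$$

1. Here $dd'\le0$ and $d$ starts at zero, so $d\equiv0$.

2. First, $d(\alpha_0^\circ)\ge0$. Without a reserve price this follows from Lemma 1. With a reserve price $r$, the inequality $b(\alpha_0^\circ)>r$ would give $\alpha'\ge H(r,0)=\alpha_0^\circ$ for some $\alpha'<\alpha_0^\circ$.

   Wherever $d\le0$ we have $d'\ge0$, with strict inequality if $I^\circ>I$. Thus $d\ge0$, and $d>0$ on $(\alpha_0^\circ,1]$ if $I^\circ>I$. The inequality for $R^\circ$ follows from the sign property.

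   If the last assertion failed, in either its weak or its strict form, we would have $R^\circ(\alpha^\circ)\ge R(\alpha)$ and $R(\alpha^\circ)>R(\alpha)$. Then $\alpha^\circ>\alpha$, so $b^\circ(\alpha^\circ)>b(\alpha)$. This contradicts the assumed equality.

3. The lowest values differ by at most $\delta$, so $|b(0)-b^\circ(0)|\le\delta$. Wherever $b-b^\circ>\delta$, inequality (B.1) gives $R<R^\circ$, so $b-b^\circ$ is decreasing there. Hence $b-b^\circ\le\delta$, and by symmetry $|b-b^\circ|\le\delta$. Now (B.1) gives $\phi(R)-\phi(R^\circ)\le2\delta$ for some $\phi\in\Phi$. The result follows from (1) and symmetry.

### B.2 Proof of Lemma A.2

By (A.1), $\ell[R_j(1|x)]\le\sigma(x)\le Cx$, so (1) gives $R_j(1|x)\le Cx$. Lemma A.1.3 applies to covariate values $x$ and $x'$ with $\delta=\|v(\cdot|x)-v(\cdot|x')\|$. Hence $b_j$ and $R_j$ are jointly continuous. So is $\rho_j$, because the map that defines it is jointly continuous and strictly monotone in $\alpha$.

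Conditions (3) and (4) give $b_j+R_j-KR_j^2\le v\le b_j+R_j$. Thus $b_j+R_j=v+O(x^2)$, uniformly in $\alpha$. Integrating the identity

$$(\alpha^{i_j-1}b_j)'=(i_j-1)\alpha^{i_j-2}(b_j+R_j)$$

over $[0,1]$ yields $b_j(1|x)=\int_0^1v(\alpha|x)\,d\alpha^{i_j-1}+O(x^2)$. Therefore

$$R_j(1|x)=\int_0^1\alpha^{i_j-1}\,\partial_\alpha v(\alpha|x)\,d\alpha+O(x^2).$$

Since $\partial_\alpha v\ge x/C_1$, both $R_2(1|x)$ and $R_1(1|x)-R_2(1|x)$ are at least $x/C$ for small $x$. By continuity and (A.2), the same is true on all of $(0,1]$. In particular, $R_2(1|x)\le\kappa_0R_1(1|x)$ for some $\kappa_0<1$.

The definition of $\rho_j$, (A.1), and monotonicity of $b_j$ give $\ell[\rho_j(s,x)]\ge\ell[R_j(1|x)]-s$. By (1),

$$R_j(1|x)-Cs\le\rho_j(s,x)\le R_j(1|x). \tag{B.2}$$

Let $u$ be small and $s\le Ku^2$. Then $\rho_1(s,1)>u$, while $\rho_1(s,x)\to0$ as $x\to0$. So $\rho_1(s,x)=u$ for some $x$. By (B.2), $u\le R_1(1|x)\le u+Cu^2$, which gives $u/C\le x\le Cu$. For $s'\le s$, (B.2) also gives

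$$x/C-Cu^2\le\rho_2(s',x)\le\kappa_0(u+Cu^2).$$

Any $\kappa\in(\kappa_0,1)$ has the required property once $u$ is small enough.

### B.3 Proof of Lemma A.3

Let $Y_n$ be the supremum of $|y|$ on $[0,\min\{nh,S\}]$, so that $Y_0\le\varepsilon$. Splitting the integral at $t=h$ gives $Y_{n+1}\le\varepsilon+Y_{n+1}/2+CY_n$. Hence $Y_{n+1}\le2\varepsilon+2CY_n$, and $\lceil S/h\rceil$ iterations prove the claim.
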